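# Limits of Data Curation for Skill Emergence in the Concept–Text Model: Compute, Plateaus, and Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graph model of Nayak and Varshney, two skills are linked once $\eta$ distinct pairs of their concepts have co-occurred in text, and emergence is percolation of the resulting graph. Their analysis draws concepts uniformly. We determine how much any other corpus of short texts can gain, provided it is independent of the random assignment of the $R$ concepts to the $S$ skills.

A single text distribution, whose concept frequencies mix Zipf's law with the uniform law, competes with every corpus of at least $R$ texts at every skill level. It needs $O(\log^2R)$ times as many texts and loses arbitrarily little accuracy. This ratio is optimal among sparse i.i.d. sources. Every such source attaining it has frequencies at least a constant multiple of Zipf's at all ranks between $R^\delta$ and $R^{1-\delta}$.

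For fixed $\eta\ge2$ and available prerequisites, the compute needed for emergence falls from at least $S^{4-2/\eta-o(1)}$ to the optimal $S^{2+o(1)}$. Among power laws, equal scaling of model and data is optimal for emergence only at exponent one. At fixed $R/S$, the best possible learning curve is an explicit staircase, even for a task confined to one level.

## 1 Introduction

Model size and dataset size are commonly scaled in proportion, following the Chinchilla rule [1]. Experiments suggest that individual capabilities depend on more than these two numbers. The best allocation of compute varies with the skill being measured [2]. The skew of the data also affects which capabilities appear: in one study, in-context and in-weights learning coexisted at Zipf exponent one [3].

Nayak and Varshney [4] model compute-optimal scaling, emergence, and plateaus in a single graph of texts, concepts, and skills, building on [5, 6, 7]. They obtain equal scaling by maximizing the number of concepts learnt. They describe emergence through an Erdős–Rényi skill graph, and attribute plateaus to tasks that mix several skill levels. In all three arguments, every concept is equally likely to occur. Here we keep their rules for learning and composition and optimize over the corpus.

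Power-law frequencies are an assumption in many theories of learning curves [7, 8, 9]. Wang et al. [10] show that they can outperform uniform frequencies when a compositional task is learnt by gradient methods. Mandelbrot [11] derived Zipf's law from a different objective, the cost of communication. Our bounds compare against all corpora in the framework of [4], and Zipf's law appears as a necessary condition. We know of no earlier bound of this kind for that framework.

The main idea is that linking two skills is a weighted version of the multiple birthday problem [12]. We bound it using elementary symmetric polynomials, a device from [13]. Different skill levels call for different numbers of very frequent concepts, and Zipf's law gives equal mass to each scale. Harmonic distributions play a similar role in small-world routing [14] and in blind search, where a tight squared logarithm also occurs [15].

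Our contributions are the following.

1. For fixed $\eta\ge2$, we find the compute-optimal exponents for emergence under every power law. We also show that corpora with balanced frequencies cannot improve on the uniform exponent (Proposition 1).
2. For all $R,S,\eta$, we find the number of concept pairs needed for a given accuracy, up to a constant factor, an additive $O(R)$, and an arbitrarily small change in accuracy (Propositions 2 and 3).
3. We prove that the best sparse i.i.d. source loses a factor $\Theta(\log^2R)$ against corpora tailored to each level. A Zipf source attains this, and Zipf-sized frequencies are necessary (Propositions 4 and 5).
4. For fixed $\eta$ and $R/S$, we compute the limiting optimal accuracy as the data grow. It has several plateaus when $\eta\ge2$ (Proposition 6).

The lower bounds and the guarantee for the Zipf source hold with peeling and prerequisites included. The other constructions assume that prerequisites are available. All results concern the abstract model.

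## 2 Graph-based framework

### 2.1 Texts, concepts, and skills

A *text* is a subset of the concepts $[R]=\{1,\dots,R\}$, and a *corpus* is a list of $T$ texts. As in [4], model size $N$ is proportional to $R$, dataset size $D$ to $T$, and compute to $RT$. The *pair graph* $H$ of a corpus joins two concepts if some text contains both. We write $M$ for its number of edges. If each text has at most $d$ concepts, then $M\le d^2T/2$. Conversely, any graph with $M$ edges is the pair graph of $M$ texts of size two.

Fix a task size $m\ge2$. A *level* is a pair of integers $(S,\eta)$ with $S\ge m$ and $\eta\ge1$. Each concept $v$ belongs to a skill $\varphi(v)\in[S]$. These skills are uniform, mutually independent, and independent of the corpus, as in the calculation of [4, Appendix C].

Two distinct skills are *linked* if at least $\eta$ edges of $H$ run between their concepts. Composition is transitive, so a task succeeds when its $m$ skills lie in one component. The task is a uniformly random set of $m$ skills. By symmetry, its accuracy is

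$$\operatorname{Acc}(H)=\Pr\{\text{skills }1,\dots,m\text{ lie in one component}\}.$$

For a random corpus we also average over $H$.

### 2.2 Notation

Let $K_s=|\varphi^{-1}(s)|$, with mean $k=R/S$, and put

$$\pi_j=\Pr\{K_1\ge j,\dots,K_m\ge j\}.$$

Always $\operatorname{Acc}(H)\le\pi_1$ and $\pi_j\le k/j$.

Our lower bounds all use the following view of skill 1. Let $U=\varphi^{-1}(1)$, and give each concept $v$ the *weight* $w_v$ equal to its number of neighbors in $U$. Given $H$ and $U$, the concepts outside $U$ fall independently and uniformly into $S-1$ bins. Skill 1 has a link exactly when some bin has weight at least $\eta$. The total weight $W=\sum_{v\notin U}w_v$ satisfies

$$\mathbb E[W\mid H]\le 2M/S. \tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on parameters declared fixed.

### 2.3 Sources of text

A *source* is a distribution from which texts $t$ are drawn independently. The *frequency* of concept $v$ is $p_v=\Pr\{v\in t\}$. A source is *$d$-sparse* if

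$$\mathbb E|t|\le d\qquad\text{and}\qquad \mathbb E\big[\,|t|^2\mid v\in t\,\big]\le d^2\ \text{ whenever }p_v>0.$$

This allows arbitrary correlations within a text and implies $\mathbb EM\le d^2T/2$.

A *product source* includes the concepts independently. If $\sum_vp_v\le d_t$, it is $(d_t+2)$-sparse. If also every $p_v\le1/2$, then for every set $A$ of concepts,

$$\Pr\{t=A\}\ge e^{-2d_t}\prod_{v\in A}p_v. \tag{2}$$

The ensemble of [4] is the product source with $p_v=d_t/R$.

### 2.4 Peeling and prerequisites

The *full model* of [4] has two further rules. Concepts are learnt by peeling: a text with exactly one unlearnt concept teaches that concept. A link also requires the prerequisites of both skills, which lie at the preceding level, to be acquired. A skill is acquired when its own prerequisites are acquired and one of its concepts is learnt. We take the assignments at different levels and the prerequisite lists to be independent of one another and of the corpus.

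These rules only delete links, so all our upper bounds on accuracy hold in the full model. Unless stated otherwise, constructions are evaluated as in Section 2.1. This is exact when prerequisites are available, for instance at the first level.

Peeling needs at least $R$ texts to learn every concept, and $R$ singleton texts suffice. We therefore measure the size of a designed corpus by $R+M$.

## 3 Limits of the three phenomena

### 3.1 Compute-optimal scaling rule

Early emergence requires concepts of large degree. The following inequality, proved in Appendix A, makes this precise.

**Lemma 1.** For every graph $H$ and every real $\kappa\in[1,\eta]$,

$$\operatorname{Acc}(H)\le\frac{16M}{S^{2-1/\kappa}}+8\sum_v\Big(\frac{\deg v}{S}\Big)^{\kappa}.$$

For $\alpha\ge0$, the *power-law source* is the product source with

$$p_v=\min\Big\{\tfrac12,\ d_t\,v^{-\alpha}\Big/\sum_{u\le R}u^{-\alpha}\Big\}.$$

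Define

$$\theta(\alpha)=\begin{cases}2-1/\eta,&0\le\alpha\le1/\eta,\\ 2-\alpha,&1/\eta\le\alpha\le1,\\ \alpha,&\alpha\ge1.\end{cases}$$

**Proposition 1 (Compute needed for emergence).** Fix $\eta\ge2$, $\alpha\ge0$, $d_t>0$ and $\gamma\in(0,1)$, and let $S\to\infty$.

(a) The power-law source needs $R\ge\gamma S$ and $T\ge S^{\theta(\alpha)-o(1)}$ to reach accuracy $\gamma$.

(b) For some $R=S^{1+o(1)}$ and $T=S^{\theta(\alpha)+o(1)}$, its accuracy tends to one, and peeling learns every concept with probability tending to one.

(c) Fix $d$ and $\beta$. Suppose each text of a corpus has at most $d$ concepts and each concept occurs in at most $\beta T/R$ texts. Then accuracy $\gamma$ requires $T\ge cS^{2-1/\eta}$.

*Proof.* Write $\theta=\theta(\alpha)$. In (a) and (c), the bound $R\ge\gamma S$ follows from $\operatorname{Acc}\le k$.

(a) Let $\alpha\ge1$. The expected number of concepts that occur in the corpus is at most $\sum_v\min\{1,Tp_v\}\le CT^{1/\alpha}$. Skill 1 must own one of them, so $\gamma\le CT^{1/\alpha}/S$.

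Now let $\alpha<1$ and put $\kappa=\min\{\eta,1/\alpha\}>1$, so that $\theta=2-1/\kappa\le\kappa$. Since $p_v\le d_tv^{-\alpha}R^{\alpha-1}$ and $\alpha\kappa\le1$,

$$\sum_vp_v^\kappa\le CR^{1-\kappa}\ln R\le CS^{1-\kappa}\ln S.$$

Rosenthal's inequality [16] states that independent nonnegative variables satisfy

$$\mathbb E\Big(\sum X_i\Big)^\kappa\le C_\kappa\Big[\sum\mathbb EX_i^\kappa+\Big(\sum\mathbb EX_i\Big)^\kappa\Big].$$

We have $\deg v\le\sum_t|t|\mathbf 1\{v\in t\}$, and the first and $\kappa$-th moments of each summand are $O(p_v)$. Hence $\mathbb E(\deg v)^\kappa\le C[Tp_v+(Tp_v)^\kappa]$. Lemma 1 now gives

$$\gamma\le C\big[T/S^\theta+(T/S^\theta)^\kappa\ln S\big],$$

which proves (a).

(b) Take $R=\lceil S\ln^2S\rceil$. With probability tending to one, every skill has at least $\eta$ concepts. It suffices to treat $T=\lceil S^{\theta+\zeta}\rceil$ for each fixed $\zeta\in(0,1/\eta)$, and then let $\zeta$ decrease slowly. We have

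$$p_R\ge S^{-\max\{1,\alpha\}-o(1)},\qquad p_1\ge S^{-\max\{0,1-\alpha\}-o(1)}.$$

Since $\theta\ge\max\{1,\alpha\}$, inequality (2) and a union bound show that every singleton text occurs with probability tending to one.

If $\alpha\ge1/\eta$, then $Tp_1p_R\ge S^{\zeta-o(1)}$. With probability tending to one, concept 1 is adjacent to all others, and then every other skill is linked to $\varphi(1)$.

If $\alpha<1/\eta$, use a Poisson number of texts with mean $T/2$. This number is at most $T$ with probability tending to one. The texts of size two supply independent edges, each with probability at least $S^{-1/\eta+\zeta/2}$. Given $\varphi$, they link distinct pairs of skills independently, each with probability at least $S^{-1+\eta\zeta/2}$. This exceeds $2\ln S/S$, so the skill graph is connected with probability tending to one [17].

(c) Every degree is at most $d\beta T/R$. Lemma 1 with $\kappa=\eta$, together with $R\ge\gamma S$, gives $\gamma\le C(y+y^\eta)$ for $y=T/S^{2-1/\eta}$. ∎

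The minimum compute is therefore $S^{1+\theta(\alpha)+o(1)}$, and every allocation attaining this exponent satisfies

$$D=N^{\theta(\alpha)+o(1)}.$$

Equal scaling is optimal for emergence exactly when $\alpha=1$.

| Source and allocation | Compute for emergence |
|---|---|
| Uniform, $T$ proportional to $R$, as in [4] | at least $S^{4-2/\eta-o(1)}$ |
| Uniform, best allocation | $S^{3-1/\eta+o(1)}$ |
| Exponent $\alpha=1$, best allocation | $S^{2+o(1)}$ |

No corpus with texts of size at most $d$ improves the last exponent, since it needs $R\ge\gamma S$ and $dT\ge\gamma S$. There is no conflict with [4, Proposition 1], whose objective is the number of concepts learnt.

### 3.2 Emergence

We now allow arbitrary corpora and arbitrary $R,S,\eta$. Put

$$B_0=0,\qquad B_b=bS^{1-1/b}\quad(b\ge1).$$

The number $B_b$ is the birthday scale at which $b$ concepts first share a skill.

Consider a skill with $j$ concepts. Any one outside concept supplies at most $j$ of the $\eta$ pairs needed for a link. Write

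$$\eta=(a-1)j+r,\qquad a=\lceil\eta/j\rceil,\qquad 1\le r\le j,$$

and define

$$h_j=\max\big\{B_{a-1},\ (r/j)^{1/a}B_a\big\},\qquad M_j=jSh_j. \tag{3}$$

We show that $M_j$ is the cost of connecting skills that have $j$ concepts.

**Lemma 2.** Items with nonnegative weights of total $W$ fall independently and uniformly into $n$ bins. Let $z_1,\dots,z_b>0$. Call a bin *heavy* if, for each $i\le b$, deleting at most $i-1$ of its items always leaves weight at least $z_i$. Then

$$\Pr\{\text{some bin is heavy}\}\le\frac{W}{(n^{b-1}z_1\cdots z_b)^{1/b}}.$$

*Proof.* Sum the product of the weights over all ordered $b$-tuples of distinct items that share a bin. The expectation of this sum is at most $W^b/n^{b-1}$. A heavy bin contributes at least $z_1\cdots z_b$, as one sees by summing over the last item of the tuple first. Apply Markov's inequality and then $\min\{1,x\}\le x^{1/b}$. ∎

**Proposition 2 (Lower bound for every corpus).** For every level, every graph $H$ with $M$ edges, and every $j\ge1$,

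$$\operatorname{Acc}(H)\le\pi_{j+1}+\frac{16mM}{M_j}.$$

*Proof.* Condition on $U$ with $|U|\le j$. All weights are then at most $j$. For each $b\le a$, a bin of weight at least $\eta$ is heavy with $z_i=\eta-(i-1)j$.

For $b=a$, the inequality $(a-1)!\ge(a/4)^a$ gives

$$z_1\cdots z_a\ge rj^{a-1}(a-1)!\ge(r/j)(ja/4)^a.$$

For $b=a-1\ge1$, we have $z_1\cdots z_b\ge j^bb!\ge(jb/4)^b$.

Apply Lemma 2 with $n=S-1\ge S/2$ and take the better bound. The conditional probability that skill 1 has a link is at most $8W/(jh_j)$. By (1),

$$\Pr\{K_1\le j\text{ and skill 1 has a link}\}\le16M/M_j.$$

In a successful task, all $m$ skills have links. A union bound over them completes the proof. ∎

The matching corpus has two kinds of hub concepts. A *full hub* is paired with every concept, and a *partial hub* with a fraction of order $r/j$ of them. The next lemma, proved in Appendix B, says how many hubs suffice.

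**Lemma 3.** For each $\varepsilon\in(0,1/2)$ there are constants $C_0,C$ with the following property. Let $E\subseteq[S]$ be a fixed set with $|E|\ge\varepsilon S$, and put

$$n_1=\lceil C_0h_j\rceil,\qquad n_2=\lceil C_0\min\{S,h_jj/r\}\rceil.$$

(a) Suppose $n_1+n_2\le R$. With probability at least $1-\varepsilon$, some skill in $E$ owns at least $a-1$ of the first $n_1$ concepts and at least one of the next $n_2$.

(b) If $n_1+n_2>R$ and $j\le k/\varepsilon$, then $R\le C(1+h_j)$.

We take $E=[S]$ except when treating prerequisites. We also use the fact that

$$R(1+h_j)\le(R+M_j)/\varepsilon\qquad\text{when }j\ge\varepsilon k. \tag{4}$$

**Proposition 3 (Matching construction).** For each $\varepsilon\in(0,1/2)$ there is $C=C(\varepsilon,m)$ such that the following holds at every level. If $j\ge\varepsilon k$ and $C(R+M_j)<R^2$, then some graph with at most $C(R+M_j)$ edges has accuracy at least $\pi_j-\varepsilon$.

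*Proof.* We may assume $j\le k/\varepsilon$, since otherwise $\pi_j<\varepsilon$. For large $C$, the hypothesis, Lemma 3(b) and (4) give $n_1+n_2\le R$.

Join each of the first $n_1$ concepts to all other concepts. Include each remaining pair that meets the next $n_2$ concepts independently, with probability

$$y=\min\{1,\ 4mr/(\varepsilon j)\}.$$

The expected number of edges is at most $R(n_1+n_2y)$, which is $O(R+M_j)$ by (4).

With probability at least $\pi_j-\varepsilon$, all task skills have at least $j$ concepts and Lemma 3(a) supplies a skill $s^*$. Fix such an assignment and a task skill $s\ne s^*$. The full hubs of $s^*$ give at least $(a-1)j$ edges to $s$. A partial hub of $s^*$ gives at least $r$ more, surely if $y=1$, and otherwise with failure probability at most $\varepsilon/m$ by Chebyshev's inequality. The average accuracy is thus at least $\pi_j-2\varepsilon$.

Discarding graphs with more than $1/\varepsilon$ times the expected number of edges costs at most another $\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$ throughout. ∎

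The two hypotheses lose nothing. A budget of $R^2$ buys the complete graph, which is optimal. For $j_0=\lceil\varepsilon k\rceil$, we have

$$\pi_1\le\pi_{j_0}+4m\varepsilon. \tag{5}$$

This is trivial if $j_0=1$. Otherwise $k>1/\varepsilon$, and $\Pr\{K_s<j_0\}\le\Pr\{K_s<k/2\}\le4/k$.

### 3.3 Zipf's law

The construction above depends on the level and on the target accuracy, whereas one training corpus must serve all levels. Fix $d_t>0$ and define the *Zipf source* as the product source with

$$p_v=\frac{d_t}{2}\Big(\frac1{vL_R}+\frac1R\Big),\qquad L_R=\sum_{u\le R}\frac1u.$$

Its mean text size is $d_t$, and every $p_v\le1/2$ for large $R$.

**Proposition 4 (One source serves every level).** For each $\varepsilon>0$ there are $C$ and $R_0$, depending only on $\varepsilon,m,d_t$, such that the following holds for $R\ge R_0$. Take any level and any corpus whose pair graph has $M$ edges. With

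$$T\ge C(R+M)\ln^2R$$

texts, the accuracy of the Zipf source is at least that of the given corpus minus $\varepsilon$. The same statement holds in the full model.

*Proof.* It suffices to prove a loss of $O(m\varepsilon)$ for $\varepsilon<1/2$. Let $H$ be the given pair graph, put $Q=1+M/R$, and suppose $T\ge C_1RQ\ln^2R$.

By (2), a text equals $\{u,v\}$ with probability at least $c/(Rv\ln R)$. Hence, for any set $A$ of concepts not containing $v$,

$$\Pr\{\text{the sample has no edge from }v\text{ to }A\}\le R^{-cC_1Q|A|/v}. \tag{6}$$

Also by (2), all singleton texts occur with probability at least $1-1/R$, and then every concept is learnt.

*Choosing $j$.* Let $j$ be the least integer at least $j_0$ with $M_j\le16mM/\varepsilon$. If there is none, Proposition 2 at index $\max\{j_0,R\}$ gives $\operatorname{Acc}(H)\le\varepsilon$, and we are done. Otherwise,

$$\operatorname{Acc}(H)\le\pi_j+4m\varepsilon. \tag{7}$$

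This follows from Proposition 2 at index $j-1$ if $j>j_0$, and from (5) if $j=j_0$. By (7) we may assume $j\le k/\varepsilon$. By (4), $1+h_j\le CQ$.

*Case $n_1+n_2>R$.* Lemma 3(b) gives $R\le CQ$. For large $C_1$, inequality (6) shows that the sample contains every pair with probability at least $1-1/R$. Its pair graph then contains $H$.

*Case $n_1+n_2\le R$.* Here $n_1\le CQ$ and $n_1+n_2\le CQj/r$. Fix an assignment in which all task skills have at least $j$ concepts and Lemma 3(a) supplies a skill $s^*$. Let $v$ be a concept of $s^*$ among the second block of $n_2$ concepts.

For large $C_1$, inequality (6) shows that each pair meeting the first $n_1$ concepts is missing with probability at most $R^{-3}$. Within each task skill $s\ne s^*$, choose $r$ disjoint groups of $\lfloor j/r\rfloor\ge j/(2r)$ concepts. By (6), each group lacks an edge to $v$ with probability at most $R^{-3}$.

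Except with probability $2/R$, every such $s$ therefore has at least $(a-1)j+r=\eta$ edges to $s^*$. The accuracy is at least $\pi_j-\varepsilon-2/R$, which suffices by (7).

*The full model.* Let $E$ be the set of skills at this level whose prerequisites are acquired when every concept is learnt. It is independent of $\varphi$ and of the corpus, so we may condition on it. No corpus creates a link outside $E$. A corpus containing all singletons creates every link of Section 2.1 inside $E$.

Tasks not contained in $E$ fail for both corpora. If $|E|<\varepsilon S$, every corpus has accuracy below $\varepsilon$. Otherwise, condition on a task contained in $E$ and repeat the argument, applying Lemma 3 with this $E$. ∎

For $\Lambda\ge1$, call a source *$\Lambda$-universal* if the following holds at every level: whenever a graph with $M$ edges has accuracy at least $3/4$, the source reaches accuracy $1/2$ with $\lceil\Lambda(R+M)\rceil$ texts. The Zipf source is $O(\ln^2R)$-universal. We now show that both this ratio and the shape of the source are forced. Write $p_{(i)}$ for the $i$-th largest frequency.

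**Proposition 5 (Necessity of Zipf's law).** Fix $d$ and $\delta\in(0,1/2)$. There is $c>0$ such that, for large $R$, every $d$-sparse $\Lambda$-universal source satisfies

$$\Lambda\ge c\ln^2R.$$

If $\Lambda\le R^c$, it also satisfies

$$p_{(i)}\ge\frac{c\ln R}{\Lambda\,i}\qquad\text{for all }R^\delta\le i\le R^{1-\delta}. \tag{8}$$

In particular, $\Lambda=O(\ln^2R)$ forces $p_{(i)}=\Omega\big(1/(i\ln R)\big)$ throughout this range.

*Proof.* For each rank $i$, we construct a level that can be served efficiently only if at least $i$ concepts are paired with almost all others. Put

$$b=\lceil2/\delta\rceil,\qquad\rho=\frac{\delta}{3b(b+1)},\qquad\omega=R^{-\rho},$$

and assume $\Lambda\le R^\rho$. All estimates below are uniform in $i$.

*Step 1: the level.* Set

$$S=\big\lceil(10\,i^b)^{1/(b-1)}\big\rceil,\qquad j=\lceil k-k^{2/3}\rceil,\qquad\eta=bj.$$

Then $R^\delta\le S\le CR^{1-\delta/2}$, so $k\ge cR^{\delta/2}$. By Chebyshev's inequality, $|K_s-k|\le k^{2/3}$ for all task skills with probability $1-o(1)$.

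In (3) we have $a=b$, $r=j$ and $h_j=B_b=O(i)$. Apply Lemma 3 with $\varepsilon=1/10$, and make all $n_1+n_2=O(i)$ of its concepts full hubs. This graph has $O(iR)$ edges and accuracy at least $3/4$. The source must therefore reach accuracy $1/2$ with some $T\le C_2\Lambda iR$. Let $H$ now denote the pair graph of these $T$ texts.

*Step 2: a link needs $b$ nearly full hubs.* By (1), $\mathbb EW\le d^2T/S\le C\Lambda ik$. Apply Lemma 2 with $b+1$ thresholds, all equal to $\omega k$. Since $i\le S^{1-1/b}$, the probability that some bin retains weight $\omega k$ after its $b$ heaviest items are deleted is at most

$$\frac{C\Lambda ik}{\omega k\,S^{b/(b+1)}}\le\frac{C\Lambda}{\omega}S^{-1/(b(b+1))}\le CR^{-\rho}.$$

Suppose this does not happen, $K_1\le k+k^{2/3}$, and skill 1 is linked to $s$. The $b$ heaviest concepts of $s$ have total weight at least $\eta-\omega k$, and each has weight at most $k+k^{2/3}$. Each therefore has weight at least

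$$k-(2b-1)k^{2/3}-\omega k\ge(1-2\omega)k,$$

where we used $k^{-1/3}=o(\omega)$.

Given $H$, each $w_v$ is binomial with mean $(\deg v)/S\le k$. By Chernoff's bound, $w_v\le(\deg v)/S+\omega k$ for all $v$, except with probability $Re^{-\omega^2k/3}=o(1)$.

Call $v$ *saturated* if $\deg v\ge(1-3\omega)R$. We have shown that

$$\tfrac12\le\Pr\{\text{some }b\text{ saturated concepts share a skill}\}+o(1). \tag{9}$$

*Step 3: rare concepts are not saturated.* Call $v$ *rare* if $p_v<c_0\ln R/(\Lambda i)$, where $c_0=\rho/(8dC_2)$. Sparsity gives $\sum_{u\ne v}\Pr\{u,v\in t\}\le dp_v$. By Jensen's inequality, the expected number of non-neighbors of a rare concept is at least

$$(R-1)\Big(1-\frac{dp_v}{R-1}\Big)^T\ge(R-1)e^{-4dp_vT/R}\ge(R-1)R^{-\rho/2}\ge4\omega R.$$

The Efron–Stein inequality [18] bounds the variance of a function of independent variables by the sum of its expected squared changes when one variable is deleted. Deleting a text $t$ changes $\deg v$ by at most $|t|\mathbf 1\{v\in t\}$. Hence $\operatorname{Var}(\deg v)\le d^2Tp_v$.

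A saturated concept has at most $3\omega R$ non-neighbors. By Chebyshev's inequality, the probability that some rare concept is saturated is at most

$$\sum_v\frac{d^2Tp_v}{(\omega R)^2}\le\frac{C\Lambda i}{\omega^2R}\le CR^{3\rho-\delta}=o(1).$$

*Step 4: conclusion.* Suppose the concept of rank $i$ is rare. With probability $1-o(1)$, all saturated concepts are then among the $i-1$ most frequent. The probability that $b$ of those share a skill is at most $i^b/S^{b-1}\le1/10$. This contradicts (9) and proves (8).

Finally, sum the resulting bound over its range:

$$d\ge\sum_ip_{(i)}\ge(1-2\delta-o(1))\,\frac{c_0\ln^2R}{\Lambda}.$$

This gives $\Lambda\ge c\ln^2R$. If $\Lambda>R^\rho$, that inequality is immediate. ∎

### 3.4 Plateauing

The exponent of $S$ in $M_j$ changes only when the integer $\lceil\eta/j\rceil$ changes. This creates plateaus that no choice of corpus can remove.

**Proposition 6 (The optimal learning curve).** Fix $\eta\ge1$, $d\ge2$, $k_0>0$, an integer $b\ge1$, and a real $x$ with

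$$2-\frac1b<x<2-\frac1{b+1}.$$

Let $S\to\infty$ with $R/S\to k_0$ and $T=\lfloor S^x\rfloor$. The maximum accuracy over corpora of $T$ texts, each of size at most $d$, converges to

$$\Pr\{\operatorname{Poisson}(k_0)\ge\lceil\eta/b\rceil\}^m.$$

The accuracy of the Zipf source has the same limit.

*Proof.* Put $j=\lceil\eta/b\rceil$. The counts $K_1,\dots,K_m$ converge to independent Poisson variables, so $\pi_j$ tends to the stated value.

Since $\lceil\eta/j\rceil\le b$, we have $R+M_j=O(S^{2-1/b})=o(T/\ln^2R)$. Propositions 3 and 4 give accuracy at least $\pi_j-o(1)$, for a designed corpus and for the Zipf source respectively.

If $j=1$, the matching upper bound is $\operatorname{Acc}\le\pi_1$. If $j\ge2$, then $\lceil\eta/(j-1)\rceil\ge b+1$, so $M_{j-1}\ge cS^{2-1/(b+1)}$. Both kinds of corpus have $\mathbb EM=O(T)=o(M_{j-1})$. Proposition 2 bounds their accuracy by $\pi_j+o(1)$. ∎

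For example, $\eta=6$, $k_0=4$ and $m=2$ give four plateaus.

| Data exponent $x$ | Optimal limiting accuracy |
|---|---|
| $1<x<3/2$ | 0.046 |
| $3/2<x<5/3$ | 0.580 |
| $5/3<x<11/6$ | 0.825 |
| $11/6<x<2$ | 0.964 |

By Proposition 1(a), the uniform source has limiting accuracy zero throughout the first three rows.

These plateaus differ from those of [4]. They occur as the data grow at a fixed model size, and the task uses a single level. Each jump marks the point at which a higher-order birthday coincidence becomes affordable, so that skills with fewer concepts can be linked.

## 4 Conclusion

In the concept–text model, uniform sampling can delay emergence by a power of the number of skills. For fixed $\eta$, rearranging a corpus with balanced frequencies does not recover that power, but skewing the frequencies does. One Zipf source competes with every tailored corpus at every level, and its overhead is the best possible, up to a constant, among sparse i.i.d. sources.

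Several assumptions delimit these results. The corpus is chosen without knowledge of which concepts share a skill. The optimal constructions route composition through a hub skill, so they rely on the transitivity postulated in [4]. The proof of Proposition 5 uses levels whose threshold $\eta$ grows with $R$, and a smaller family of levels may admit a smaller ratio. It remains open how the bounds change when the curator can query the partly trained model, or when each skill can mediate only a limited number of compositions.

## References

[1] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

[2] N. Roberts et al. Compute optimal scaling of skills: Knowledge vs reasoning. arXiv:2503.10061, 2025.

[3] S. C. Y. Chan et al. Data distributional properties drive emergent in-context learning in transformers. arXiv:2205.05055, 2022.

[4] A. K. Nayak and L. R. Varshney. An information theory of compute-optimal size scaling, emergence, and plateaus in language models. arXiv:2410.01243, 2024.

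[5] S. Arora and A. Goyal. A theory for emergence of complex skills in language models. arXiv:2307.15936, 2023.

[6] K.-Y. Liao, C.-S. Chang, and Y.-W. P. Hong. A mathematical theory for learning semantic languages by abstract learners. Preprint, 2024.

[7] E. J. Michaud, Z. Liu, U. Girit, and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.

[8] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

[9] F. Cagnetta, H. Kang, and M. Wyart. Learning curves theory for hierarchically compositional data with power-law distributed features. arXiv:2505.07067, 2025.

[10] Z. Wang, X. Dang, J. D. Lee, and K. Lyu. The power of power law: Asymmetry enables compositional reasoning. Preprint, 2026.

[11] B. Mandelbrot. An informational theory of the statistical structure of language. In *Communication Theory*, Butterworths, 1953.

[12] M. S. Klamkin and D. J. Newman. Extensions of the birthday surprise. *J. Combinatorial Theory* 3, 1967.

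[13] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8, 1995.

[14] J. Kleinberg. The small-world phenomenon: An algorithmic perspective. *STOC*, 2000.

[15] M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel. Tight bounds for blind search on the integers. *STACS*, 2008.

[16] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.

[17] P. Erdős and A. Rényi. On random graphs I. *Publ. Math. Debrecen* 6, 1959.

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Theorem 3.1. Oxford University Press, 2013.

## Appendix A. Proof of Lemma 1

Put $z=S^{1/\kappa}$, $f(w)=z^{\min\{w,\kappa\}}-1$ and $Z=\sum_{v\notin U}f(w_v)$. For each skill $s\ne1$, define the nonnegative variable

$$Y_s=\prod_{v:\,\varphi(v)=s}\big(1+f(w_v)\big)-1.$$

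If $s$ is linked to skill 1, its weights sum to at least $\eta\ge\kappa$. Their truncations at $\kappa$ also sum to at least $\kappa$, so $Y_s\ge S-1$.

Condition on $U$. If $Z\le S-1$, independence gives

$$\mathbb E[Y_s\mid U]\le e^{Z/(S-1)}-1\le\frac{2Z}{S-1}.$$

By Markov's inequality and a union bound over $s$, skill 1 has a link with conditional probability at most $2Z/(S-1)\le4Z/S$. The same bound is trivial if $Z>S-1$.

It remains to bound $\mathbb EZ$. Let $x_v=(\deg v)/S$, so that $\Pr\{w_v=i\}\le x_v^i/i!$. If $x_v\le1$, then

$$\mathbb Ef(w_v)\le\sum_{i\ge1}\frac{(zx_v)^{\min\{i,\kappa\}}}{i!}\le2\big(zx_v+(zx_v)^\kappa\big).$$

If $x_v>1$, the last bound still holds because $f\le z^\kappa$. Since $\sum_vx_v=2M/S$ and $z^\kappa=S$,

$$\mathbb EZ\le\frac{4zM}{S}+2S\sum_vx_v^\kappa.$$

Multiplying by $4/S$ proves the lemma. ∎

## Appendix B. Proof of Lemma 3

Write $h=h_j$, $b=a-1$ and $g=\min\{S,hj/r\}$.

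(a) In one *trial*, assign uniform skills to a Poisson number of red items with mean $eh$, and to an independent Poisson number of blue items with mean $g$. The counts for different skills and colors are independent. A given skill receives at least $b$ red items with some probability $P_1$. It receives a blue item with probability $P_2=1-e^{-g/S}\ge g/(2S)$.

We claim that $SP_1P_2\ge1/6$. Put $\lambda=eh/S$.

- If $b=0$, then $P_1=1$ and $g=1$, so $SP_1P_2\ge1/2$.
- If $\lambda\ge b\ge1$, then $P_1\ge1/2$, since a Poisson variable with integer mean $b$ has median $b$. Also $g\ge\min\{S,h\}\ge S/e$. Hence $SP_1P_2\ge S/(4e)\ge1/6$.
- If $\lambda<b$, then $P_1\ge e^{-\lambda}\lambda^b/b!\ge(h/(bS))^b$. When $g=S$, this gives $SP_1P_2\ge\frac12(h/B_b)^b$. When $g=hj/r$, it gives $SP_1P_2\ge\frac12(j/r)(h/B_a)^a$. Both are at least $1/2$ by (3).

A trial therefore produces a suitable skill in $E$ with probability at least $1-e^{-\varepsilon/6}$. Run $n=\lceil6\varepsilon^{-1}\ln(3/\varepsilon)\rceil$ independent trials. They all fail with probability at most $\varepsilon/3$.

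Read the red and blue assignments from two infinite i.i.d. sequences. Let the red sequence begin with the skills of the first $n_1$ concepts, and the blue sequence with the skills of the next $n_2$. Take $C_0=3en/\varepsilon$. By Markov's inequality, the trials use more than $n_1$ red items with probability at most $\varepsilon/3$, and likewise for $n_2$ blue items. This proves (a).

(b) If $n_1>R/2$, then $R\le2(C_0h+1)$. Otherwise $n_2>R/2$. In that case $R\le2(C_0S+1)$, so $k$ is bounded by a constant, and so is $j\le k/\varepsilon$. Hence $R\le2(C_0hj+1)\le C(1+h)$. ∎
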